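# THE COST OF INVARIANCE IN NONLINEAR SHARED REPRESENTATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A pooled representation is computed from a whole input and read by many receivers that share their decoder. We determine what it can deliver when encoder and decoder are arbitrary measurable maps. There are $n$ receivers, a message of $O(n)$ nats, finite alphabets, and a Hamming-Lipschitz loss. Each feature carries an independent random tag that the encoder also sees. For receptive fields of bounded size and overlap, and $o(n)$ decoder types, an optimal message is essentially a random seed. One universal code, independent of task and graph, matches every code on every instance up to $o(n)$ nats and $o(1)$ loss. Thus $C$ pooled nats are worth as much as conditioning a purely local network on an event of probability $e^{-C}$. On tori this holds for cubic receptive fields of size $o(\log n)$, while at size $\gg\log n$ sharing becomes free. For independent copies of a fixed motif, we obtain a single-letter rate–distortion function. The worst-case price of sharing at high rate is then exactly the fractional transversal number of the receptive fields. In paired Gaussian broadcast on the cycle, with exact local features, linearly many channels, and depth $1\ll k\ll\log n$, the optimal rotation-invariant risk is asymptotically the square root of the unrestricted risk.

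## 1 INTRODUCTION

Graph and set networks often compress their input into a global state and return it to every node. Each node combines that state with its neighborhood, using the same weights as the other nodes. For symmetric tasks with additive loss, this weight sharing is equivalent to making the global state invariant. We ask what it costs at a matched communication budget.

Anonymous (2026) showed that a symmetric bottleneck can have strictly higher Bayes risk on a symmetric task. Their exact solution covers linear encoders, Gaussian sources, and paired demands at depth zero. It leaves open what happens for nonlinear encoders and other tasks, and how much depth a nonlinear network needs to remove the cost. We address these questions for invariant representations at positive rate per receiver, with the randomly tagged features and finite alphabets of Section 3.

**A universal optimal representation.** A message can select among exponentially many local decoders, each designed for the task. With small receptive fields and few decoder types, this freedom is almost useless (Theorem 3). It suffices to send a short lookup table and a seed that re-randomizes the tags. The encoder tries many seeds and keeps the best. The optimal rate is therefore the large-deviation exponent of the best randomized local algorithm.

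**Exact costs.** Place a task with additive loss on any bounded-degree graph in a uniformly random way. At fixed depth, for almost every placement, a pooled code gains nothing from relations among different receivers' demands (Corollary 5). Its rate can exceed the unrestricted rate by any factor. For independent copies of a motif, the extra cost is a total correlation (Theorem 6). At high rate the worst-case ratio is a fractional transversal number (Theorem 7).

**The role of depth.** A large receptive field lets a receiver read its own position from a cheap pattern. On tori the crossover occurs at size of order $\log n$ (Theorems 3 and 4). For the paired Gaussian cycle with exact local features, we compute the limiting nonlinear optimum on both sides (Theorem 8). With any fixed local noise and depth $o(\log n)$, an invariant broadcast is asymptotically worthless there.

## 2 RELATED WORK

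**Symmetry under a capacity constraint.** Exact prices are known for linear encoders (Anonymous, 2026) and rank-limited bilinear predictors (Chlon & Chlon, 2026). Both come from rank constraints. In the former, symmetry loses less than half of the explained variance. That work allows a nontrivial action on the latent space. We require an invariant latent and allow every measurable encoder.

**Global communication in graph networks.** Loukas (2020) and Marcoccia (2026) prove capacity lower bounds for particular tasks. The latter emphasizes that receivers must be able to address a virtual node's memory. Random node features are an established way to increase expressivity (Abboud et al., 2021; Sato et al., 2021). Our results give matching upper and lower bounds for general losses.

**Hashing and seed codes.** Delivering values to keys without sending the keys is the retrieval problem (Dietzfelbinger & Pagh, 2008). Song et al. (2024) broadcast the index of a matching random codeword to unidentified users, paying a divergence from i.i.d. mixtures. Bousquet et al. (2024) use hashing for global certificates. Our seeds use this established mechanism. The new statement is its optimality for lossy tasks with overlapping side information.

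**Sampling and information inequalities.** Approximating a kernel by a random restriction is standard for graph limits (Borgs et al., 2008). Jain et al. (2018) sample vertices to estimate dense free energies. Lemma 2 instead samples spin values, uniformly over sparse systems of any size. The functional in Theorem 6 has the form of the El Gamal–Cover (1982) sum rate. Theorem 7 uses a Shearer-type inequality (Madiman & Tetali, 2010) and functional representation (Li & El Gamal, 2018). Identifying positions from logarithmic windows is familiar from shotgun assembly (Mossel & Ross, 2019). The unrestricted value in Theorem 8 is that of complementary delivery (Timo et al., 2010).

## 3 THE EXACT VALUE OF A POOLED BOTTLENECK

**Information interface.** There are features $i\in[N]$ and receivers $v\in[n]$. Receiver $v$ has a *type* $t(v)\in[T]$ and a *window* $A_v$, a nonempty ordered tuple of distinct features. The system is *$b$-bounded* if each window has at most $b$ features and each feature lies in at most $b$ windows.

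Feature $i$ carries a value $x_i$ in a finite set $\mathcal X$ and a *tag* $\omega_i$. Tags are uniform on $(0,1]$ and independent of each other and of the task. They model random node features, or the low-order digits of a continuous input. Logarithms are natural, and $H_2$ is binary entropy.

A *rule* $g$ is a Borel map from $(t(v),x_{A_v},\omega_{A_v})$ to a finite set $\mathcal Y$. Applying it at every receiver gives $g(x,\omega)\in\mathcal Y^n$. An *instance* consists of $x$ and a loss $L:\mathcal Y^n\to[0,1]$ with
$$|L(y)-L(y')|\le d_H(y,y')/n, \tag{1}$$
where $d_H$ is Hamming distance. The loss contains the targets, which may depend on distant features.

A *pooled code* of rate $R$ is a list of at most $e^{Rn}$ rules, fixed before the instance is drawn. The encoder sees the instance and tags, and broadcasts the index of the first rule with least loss. A *named code* is the same object with $t(v)=v$, so each receiver has its own decoder.

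Consider a message-passing network with a virtual node. Take the windows to be balls, the types to be their rooted isomorphism classes, and the message to be the virtual node's entire finite-precision history. At fixed degree and depth, $b$ and $T$ are constants. Our pooled lower bounds therefore apply to such networks.

**Lemma 1 (Invariance is weight sharing).** *Let a group permute features and receivers with $A_{\gamma v}=\gamma A_v$, and let the types be its orbits on receivers. Suppose $L(y)=n^{-1}\sum_v\ell_v(y_v)$, where $(x,(\ell_v)_v)$ has an invariant law. Then pooled codes of rate $R$ have the same optimal expected loss as invariant encoders with at most $e^{Rn}$ values and arbitrary receiver-specific decoders.*

**The local value.** For a fixed instance, define
$$D_{\rm loc}(R)=\min\Big\{D:\ \mathbb P_\omega\big[L(g(x,\omega))\le D\big]\ge e^{-Rn}\text{ for some rule }g\Big\}. \tag{2}$$
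This definition involves no communication.

Splitting the digits of each tag produces independent uniform tag vectors $\omega^{(0)},\omega^{(1)},\dots$. A *seed code* has a dictionary $\mathcal H$ of rules. Its message is a pair $(h,s)$ with $h\in\mathcal H$, and its output is $h(x,\omega^{(s)})$.

If the receivers knew the rule attaining (2), about $e^{Rn}$ seeds would suffice. The difficulty is that this rule depends on the instance and ranges over an infinite-dimensional class. The next lemma lets us describe a substitute cheaply.

**Lemma 2 (Sampling the tag space).** *On a $b$-bounded system, let $W_v:(0,1]^{A_v}\to[\theta,1]$ be Borel, with $\theta>0$. Put $Z(\mu)=\int\prod_vW_v\,d\mu^{\otimes N}$. Let $\lambda$ be uniform measure and $\widehat\lambda$ the empirical measure of $QM$ independent uniform points, for positive integers $Q,M$. Then*
$$\mathbb E\log Z(\widehat\lambda)\ge\log Z(\lambda)-n\left(\frac{b^2\log(1/\theta)}{2Q}+\frac{b\,\theta^{-2b}}{M}\right). \tag{3}$$

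All features use the same sampled points, and the number needed does not grow with $n$. The proof colors the features randomly and replaces one color class at a time.

**Theorem 3 (A seed code is optimal on every instance).** *Fix $\mathcal X,\mathcal Y$, $R\ge0$, $0<\varepsilon<1$, and $d\ge1$. There is $c>0$ with the following property. Assume either*

- *(A) the system is $b$-bounded and $b^2\le c\log(n/T)$; or*
- *(B) features and receivers form the torus $\mathbb Z_m^d$, with $T=1$, $A_v=v+[-k,k]^d$, and $b=(2k+1)^d\le c\log n$.*

*Then there is a seed code of rate $R+\varepsilon$, with $|\mathcal H|\le e^{\varepsilon n/4}$, such that on every instance*
$$\mathbb P_\omega\big[\text{loss}>D_{\rm loc}(R)+\varepsilon\big]\le\exp(-e^{\varepsilon n/4}). \tag{4}$$
*In case (A), this code does not depend on the windows. Conversely, on any system and any instance, every pooled code of rate $R-\varepsilon$ satisfies*
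$$\mathbb P_\omega\big[\text{loss}<D_{\rm loc}(R)\big]\le e^{-\varepsilon n}. \tag{5}$$

No assumption is made on the source distribution. In this regime, a decoder designed for the task has no first-order advantage over the universal one. Appendix A.8 transfers the result to Gaussian channels with a per-input energy constraint.

**Theorem 4 (Large windows make sharing free).** *Let features and receivers form a group of order $n\ge2$, with $T=1$ and $A_v=(va_1,\dots,va_b)$ for distinct $a_j$. Suppose $b\ge36\log n$. For every named code of rate $R$, there is a pooled code of rate*
$$R+H_2\!\left(\frac{18\log n}{b}\right)+\frac{\log 2n}{n} \tag{6}$$
*whose expected loss on every instance is larger by at most $e^{-n}$.*

The order $\log n$ in case (B) is therefore sharp. For $b\gg\log n$, the proof gives, for any prescribed output word, a rule producing it with probability $e^{-o(n)}$. Then $D_{\rm loc}(R)=\min L$ for each fixed $R>0$ and large $n$. If $|\mathcal Y|\ge2$, no code of small rate can approach this on all instances.

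## 4 FROM SEEDS TO EXACT COSTS

**Tasks in general position.** Let $N=n$, and let $v$ be the first entry of $A_v$. Each vertex has a state $S_v$ in a fixed finite set. The state determines its value $x_v=X(S_v)$ and its loss $\rho(S_v,y_v)\in[0,1]$, and $L$ is the average of these losses. The states may be arbitrarily dependent, provided their empirical law converges in probability to some $P_S$. A *placement* permutes the states among the vertices.

**Corollary 5 (Almost every placement).** *Suppose the systems are $b$-bounded with $b^2=o(\log(n/T))$, and fix $R>0$. Choose a placement uniformly at random and reveal it to the code designer. The optimal expected pooled loss converges in probability to*
$$D^*(R)=\min\{\mathbb E\rho(S,Y):\ I(S;Y\mid X)\le R\}. \tag{7}$$

This is the classical value for independent states. For an example, divide independent fair bits into groups of fixed size $j\ge2$. Let each vertex demand the parity of the other bits in its group. At error rate $D<1/2$, pooled codes need rate $\log2-H_2(D)$. Named codes can compress the group parities and need at most $1/j$ of that rate. The cost is thus unbounded over tasks, on every bounded-degree graph family.

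**Repeated motifs.** A motif has features $i\in[F]$ and receivers $j\in[J]$ with windows $A_j$. A finite random state $S$ determines the values $X_1,\dots,X_F$ and a joint loss $\rho(S,y_1,\dots,y_J)\in[0,1]$. Take $m$ independent copies and average their losses. A receiver's type is its role $j$.

Call $(R,D)$ achievable if, for every $\varepsilon>0$ and all large $m$, some code with at most $e^{(R+\varepsilon)m}$ rules has expected loss at most $D+\varepsilon$. Write $R_{\rm pool}(D)$ and $R_{\rm name}(D)$ for the least achievable rates.

**Theorem 6 (Single-letter value).** *The pooled achievable pairs form the closure of the pairs satisfying*
$$R\ge I(S;U_1,\dots,U_F)+\Big[\sum_iH(U_i)-H(U_1,\dots,U_F)\Big],\qquad D\ge\mathbb E\rho(S,Y), \tag{8}$$
*for some finite-valued $U_1,\dots,U_F$ and maps $Y_j=\varphi_j(X_{A_j},U_{A_j})$.*

The named counterpart is the usual formula: $R_{\rm name}(D)=\min I(S;U)$ over maps $Y_j=\varphi_j(X_{A_j},U)$ with expected loss at most $D$. Named receivers share one description of their copy. Pooled receivers get descriptions attached to individual features, and any redundancy among these is charged.

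Define the fractional transversal number
$$\tau=\min\Big\{\sum_iw_i:\ w\ge0,\ \sum_{i\in A_j}w_i\ge1\text{ for every }j\Big\}. \tag{9}$$

**Theorem 7 (Exact worst-case price).** *For each motif there is a constant $C$ such that every task and feasible $D$ satisfy*
$$R_{\rm pool}(D)\le\tau R_{\rm name}(D)+C\log\big(2+R_{\rm name}(D)\big). \tag{10}$$
*There are tasks with arbitrarily large $R_{\rm name}(0)$ for which $R_{\rm pool}(D)\ge\tau R_{\rm name}(D)$ at every $D$. The two rates agree for all tasks exactly when some feature belongs to every window.*

For graph neighborhoods, $\tau$ is the fractional domination number. On a vertex-transitive motif with balls of size $b$, it equals $F/b$. Thus the neighborhood volume, which enters the sufficient linear separation of Anonymous (2026), determines the exact worst case at high rate.

## 5 THE PAIRED GAUSSIAN MODEL WITH NONLINEAR ENCODERS

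Let $n$ be even and $x\sim\mathcal N(0,I_n)$ on the cycle. Receiver $v$ wants $x_{v+n/2}$. It sees $x_w+\zeta_w$ for all $w$ within distance $k$, where $\zeta\sim\mathcal N(0,\sigma^2I_n)$. It also sees
$$z=f(x)+\eta,\qquad \eta\sim\mathcal N(0,\nu I_r),\qquad \mathbb E\|f(x)\|^2\le P.$$
The source and the two noises are independent. No tags are supplied.

Let $D_{\rm free}$ be the optimal per-vertex MSE over all measurable encoders and receiver-specific decoders. Let $D_{\rm inv}$ be the same optimum over rotation-invariant $f$.

**Theorem 8 (Limiting risks at positive depth).** *Let $r/n\to\alpha\in(0,\infty)$, with $\mathsf{snr}=P/(r\nu)>0$ and $\sigma$ fixed. If $\sigma=0$, then*
$$\begin{aligned}
D_{\rm inv}&\to(1+\mathsf{snr})^{-\alpha}&&\text{for }k=o(\log n),\\
D_{\rm inv}&\to(1+\mathsf{snr})^{-2\alpha}&&\text{for }\log n\ll k\ll n,\\
D_{\rm free}&\to(1+\mathsf{snr})^{-2\alpha}&&\text{for }1\ll k\ll n.
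\end{aligned} \tag{11}$$
*If $\sigma>0$ and $k=o(\log n)$, then $D_{\rm inv}\to1$.*

The first value is Shannon's limit for named receivers with no side information. Below logarithmic depth, local features serve only as addresses, and the gain from coding partners together disappears. Local noise destroys the addresses too, although unrestricted linear codes keep a positive gain (Anonymous, 2026, Theorem 2).

At $\alpha=1/4$ and $\mathsf{snr}=16$, the two values in (11) are about $0.492$ and $0.243$. The best linear risk at depth zero is $5/9$.

## 6 DISCUSSION AND LIMITATIONS

With small windows, a pooled message can steer local randomness and do little else. Receivers with disjoint windows must be steered separately, even when one description would serve them all. This cost survives arbitrary computation in the encoder and decoder.

Several questions remain open. On general graphs, Theorem 3 reaches window size of order $\sqrt{\log n}$; we prove the sharp order $\log n$ only on tori. We do not determine the risk at $k=\Theta(\log n)$. We also do not characterize encoders with a nontrivial latent action. Such an encoder is invariant under the kernel of that action, so our lower bounds apply only through the kernel. Finally, the codes use exponential search and high-precision tags. They establish information limits and give no training guarantee.

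## AI USE STATEMENT

The results and text were produced by an AI system. They have not been independently refereed.

## REPRODUCIBILITY STATEMENT

There are no experiments. Appendix A gives all proofs, using textbook coding theorems and the cited results stated there.

## REFERENCES

R. Abboud, İ. İ. Ceylan, M. Grohe, and T. Lukasiewicz. The surprising power of graph neural networks with random node initialization. *IJCAI*, 2021.

Anonymous. The cost of equivariance in noisy linear representations. Submitted to ICLR 2027, 2026.

C. Borgs, J. Chayes, L. Lovász, V. Sós, and K. Vesztergombi. Convergent sequences of dense graphs I. *Advances in Mathematics*, 219, 2008.

N. Bousquet, L. Feuilloley, and S. Zeitoun. Global certification via perfect hashing. arXiv:2402.03849, 2024.

M. Chlon and L. Chlon. Symmetry breaking is the price of finite capacity. arXiv:2610.36138, 2026.

I. Csiszár and J. Körner. *Information Theory: Coding Theorems for Discrete Memoryless Systems*. Cambridge, second edition, 2011.

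M. Dietzfelbinger and R. Pagh. Succinct data structures for retrieval and approximate membership. arXiv:0803.3693, 2008.

A. El Gamal and T. Cover. Achievable rates for multiple descriptions. *IEEE Trans. Inf. Theory*, 28, 1982.

V. Jain, F. Koehler, and E. Mossel. The vertex sample complexity of free energy is polynomial. arXiv:1802.06129, 2018.

C. T. Li and A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inf. Theory*, 64, 2018.

A. Loukas. What graph neural networks cannot learn: depth vs width. *ICLR*, 2020.

M. Madiman and P. Tetali. Information inequalities for joint distributions, with interpretations and applications. *IEEE Trans. Inf. Theory*, 56, 2010.

F. Marcoccia. Escaping oversquashing: addressable and support-aware global memory for message passing networks. arXiv:2608.02709, 2026.

E. Mossel and N. Ross. Shotgun assembly of labeled graphs. *IEEE Trans. Network Science and Engineering*, 6, 2019.

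R. Sato, M. Yamada, and H. Kashima. Random features strengthen graph neural networks. *SDM*, 2021.

R. Song, K. M. Attiah, and W. Yu. Coded downlink massive random access and a finite de Finetti theorem. arXiv:2405.08301, 2024.

R. Timo, A. Grant, and G. Kramer. Lossy broadcasting in two-way relay networks with common reconstructions. arXiv:1011.4725v1, 2010.

## A COMPLETE PROOFS AND BOUNDARY CASES

We use two standard facts.

*Covering* (Csiszár & Körner, 2011, Chapter 2). Let $(S,U)$ be finite-valued, let $X$ be a function of $S$, and suppose $\Delta=\mathrm{KL}(P_{U|S}\|Q_{U|X}\mid P_S)<\infty$. Fix states whose empirical law tends to $P_S$. Draw the $U_v$ independently from $Q(\cdot\mid X_v)$. The joint empirical law is within $o(1)$ of $P_{SU}$ with probability at least $e^{-n\Delta-o(n)}$. Hence one of $e^{n(\Delta+\varepsilon)}$ independent trials succeeds with probability tending to one.

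*Shearer's inequality* (Madiman & Tetali, 2010). Let $\mu$ be a product law, and let $c_j\ge0$ satisfy $\sum_{j:i\in A_j}c_j\le1$ for each $i$. Every law $\pi$ obeys
$$\sum_jc_j\,\mathrm{KL}(\pi_{A_j}\|\mu_{A_j})\le\mathrm{KL}(\pi\|\mu). \tag{12}$$

### A.1 Proofs of Lemmas 1 and 2

**Weight sharing.** Permuting the instance and tags together preserves the loss of each rule. The first minimizing index is therefore invariant.

Conversely, for an invariant encoder $f$, the law of $(x_{A_v},\omega_{A_v},f,\ell_v)$ depends only on the orbit of $v$. Give every receiver the decoder with least expected loss in its orbit. This produces one rule per message and does not increase the risk. Choosing the best rule can only help. □

**Sampling.** Divide the sampled points into $Q$ pools of size $M$. Drawing from $\widehat\lambda$ means drawing a uniform color in $[Q]$ and then a uniform point of that pool. By Jensen's inequality, $\log Z(\widehat\lambda)$ is at least the average, over independent uniform colors for the features, of the log partition function with those colors fixed.

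Fix a coloring. Call a window bad if it repeats a color, and delete its factor. This increases $Z(\lambda)$. Restoring the factor later costs at most $\log(1/\theta)$. The expected number of bad windows is at most $nb^2/(2Q)$, which gives the first error term.

For the remaining factors, let $Z_q$ be the partition function in which features of color at most $q$ use their pools and all others use $\lambda$. Condition on the pools before $q$. Let $I_q$ be the features of color $q$, and let $\xi$ denote the tags of all other features.

No remaining window contains two members of $I_q$. For $i\in I_q$, the product of the remaining factors containing $i$ is therefore a function $w_i(\omega_i;\xi)\in[\theta^b,1]$. Let $t_i(\xi)$ be its average over pool $q$ divided by its integral under $\lambda$. Integrating out $I_q$ gives
$$Z_q/Z_{q-1}=\Big\langle\prod_{i\in I_q}t_i(\xi)\Big\rangle,$$
where the brackets average $\xi$ under the Gibbs law of $Z_{q-1}$. Jensen's inequality yields
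$$\log Z_q-\log Z_{q-1}\ge\sum_{i\in I_q}\langle\log t_i(\xi)\rangle.$$

That Gibbs law does not depend on pool $q$. For fixed $\xi$, averaging over this pool gives $\mathbb Et_i=1$ and $\operatorname{Var}t_i\le\theta^{-b}/M$. Also $t_i\ge\theta^b$. Since
$$\log t\ge1-1/t=(t-1)-(t-1)^2/t,$$
we obtain $\mathbb E\log t_i\ge-\theta^{-2b}/M$. Features in no window have $t_i=1$, and there are at most $bn$ others. Summing over $q$ proves (3). □

### A.2 Proof of Theorem 3

The loss takes finitely many values. By (2), each rule has loss below $D_{\rm loc}(R)$ with probability less than $e^{-Rn}$. A union bound proves (5).

For (4), put $\delta=\varepsilon/16$ and choose $\theta\in(0,1)$ with
$$\theta|\mathcal Y|\le\delta,\qquad\theta^\varepsilon|\mathcal Y|\le e^{-R-2}. \tag{13}$$
Since $b\ge1$, taking $c$ small forces $n$ to be large. For fixed $x$, define
$$Z_g(y)=\mathbb E_\omega\,\theta^{\,d_H(g(x,\omega),y)}.$$
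We first construct a dictionary $\mathcal H$ of size at most $e^{\varepsilon n/4}$ with the following property. For every $g$ and $x$, some random $h\in\mathcal H$ satisfies
$$\mathbb E\log Z_h(y)\ge\log Z_g(y)-\delta n\qquad\text{for every }y. \tag{14}$$

**The dictionary in case (A).** Set
$$Q=\lceil b^2\log(1/\theta)/\delta\rceil,\qquad M=\lceil2b\theta^{-2b}/\delta\rceil,\qquad K=QM.$$
Let $\mathcal H$ contain all *tables*, meaning rules that read each tag only through $\lceil K\omega_i\rceil$. Since $\log K=O(b)$,
$$\log|\mathcal H|\le Tb(|\mathcal X|K)^b\log|\mathcal Y|\le Te^{C_0b^2},$$
where $C_0$ depends only on $\mathcal X,\mathcal Y,R,\varepsilon$. For $c\le1/(2C_0)$, this is at most $n\sqrt{T/n}\le ne^{-1/(2c)}$. That is at most $\varepsilon n/4$ for small $c$.

Draw independent uniform points $a_1,\dots,a_K$. Obtain the table $h$ from $g$ by replacing each $\omega_i$ with $a_{\lceil K\omega_i\rceil}$. Apply Lemma 2 with $W_v=1$ when $g$ outputs $y_v$ at $v$, and $W_v=\theta$ otherwise. This proves (14).

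**The dictionary in case (B).** Choose an integer $\Lambda$ with $(2d/\Lambda)\log(1/\theta)\le\delta/2$. Pack the torus with a grid of disjoint boxes of side $\ell=\Lambda(2k+1)$ and volume $V=\Lambda^db$. Call a receiver interior if its window lies in one box. For large $n$, the fraction of other receivers is at most $d/\Lambda+d\ell/m\le2d/\Lambda$.

For one box, let $\Phi_g$ be the logarithm of $\mathbb E\,\theta^{\#}$, where $\#$ counts disagreements with $y$ at its interior receivers. This is a function of the restrictions of $x,y$ to the box. It is the same function for every box, with values in $[-V\log(1/\theta),0]$.

Classify rules by the function $\lfloor2\Phi_g/\delta\rfloor$, and put one representative of each class in $\mathcal H$. Because $V\le\Lambda^dc\log n$, for small $c$ we have
$$\log|\mathcal H|\le(|\mathcal X||\mathcal Y|)^V\log\big(2+2V\delta^{-1}\log(1/\theta)\big)\le\varepsilon n/4.$$
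Let $h$ represent $g$. Interior outputs in different boxes are independent, so
$$\log Z_h(y)\ge\sum_{\rm boxes}\Phi_h-\frac{\delta n}{2}\ge\sum_{\rm boxes}\Phi_g-\delta n\ge\log Z_g(y)-\delta n.$$

**From the dictionary to the loss.** Fix an instance and a rule $g$ attaining (2). Let $p$ be its output law and $\mathcal G=\{y:L(y)\le D_{\rm loc}(R)\}$. Then $p(\mathcal G)\ge e^{-Rn}$ and $Z_g(y)\ge p(y)$. Jensen's inequality and (14) give
$$\mathbb E\log\sum_{y\in\mathcal G}Z_h(y)\ge\sum_{y\in\mathcal G,\ p(y)>0}\frac{p(y)}{p(\mathcal G)}\,\mathbb E\log\frac{Z_h(y)\,p(\mathcal G)}{p(y)}\ge-(R+\delta)n.$$
Fix $h\in\mathcal H$ with $\sum_{y\in\mathcal G}Z_h(y)\ge e^{-(R+\delta)n}$.

By (13), every word $y'$ satisfies $\sum_{y\in\mathcal G}\theta^{d_H(y',y)}\le(1+\theta|\mathcal Y|)^n\le e^{\delta n}$. If $d_H(y',\mathcal G)>\varepsilon n$, the same sum is at most $e^{-(R+2)n}$. Averaging over $y'=h(x,\omega)$ gives
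$$e^{-(R+\delta)n}\le e^{\delta n}\,\mathbb P\big[d_H(h(x,\omega),\mathcal G)\le\varepsilon n\big]+e^{-(R+2)n}.$$
With (1), for large $n$ this implies
$$\mathbb P\big[L(h(x,\omega))\le D_{\rm loc}(R)+\varepsilon\big]\ge e^{-(R+\varepsilon/4)n}. \tag{15}$$

Use $\lceil e^{(R+\varepsilon/2)n}\rceil$ seeds. The resulting code has at most $e^{(R+\varepsilon)n}$ rules. The seeds give independent trials of (15), and all fail with probability at most $\exp(-e^{\varepsilon n/4})$. □

### A.3 Proof of Theorem 4

Mark features independently with probability $p=9\log n/b\le1/4$. For $v\ne w$, consider the $b$ pairs $\{va_j,wa_j\}$. Each has two elements and meets at most two other pairs, so at least $b/3$ are mutually disjoint.

The marks in one pair agree with probability $1-2p(1-p)\le e^{-p}$. The two windows therefore show the same marks with probability at most $e^{-pb/3}=n^{-3}$. A union bound and Markov's inequality give a fixed pattern, of density $p_*\le2p$, in which all windows differ.

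For $s\ge1$, let seed $s$ mark $i$ when $\omega_i^{(s)}\le p_*$. It reproduces the pattern with probability $e^{-nH_2(p_*)}$. Among $\lceil ne^{nH_2(2p)}\rceil$ seeds, one succeeds except with probability $e^{-n}$.

The message specifies a seed and a named rule. Each receiver infers its name from the marks in its window and runs the named rule on the tags $\omega^{(0)}$. Counting messages gives (6). □

### A.4 Proof of Corollary 5

For the upper bound, take an optimizer of (7) at rate $R-\varepsilon$. Under seed $s$, receiver $v$ uses $\omega_v^{(s)}$ to draw from $P_{Y|X}(\cdot\mid x_v)$. Covering gives expected loss at most $D^*(R-\varepsilon)+o(1)$ for every placement.

For the lower bound, apply Theorem 3 at $R+\varepsilon$, and let $\mathcal C$ be its seed code of rate $R+2\varepsilon$. By (4) and (5), for every placement the optimal expected loss at rate $R$ is at least that of $\mathcal C$, minus $\varepsilon+o(1)$. The code $\mathcal C$ does not depend on the placement.

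Average over the placement, and condition on the tags, the placed values $x$, and the empirical law of the states. The output words of $\mathcal C$ are now fixed. The state sequence is uniform among those consistent with the conditioning.

For a fixed word $y$, counting sequences shows that $(S_v,y_v)_v$ has a given empirical law $\pi$ with probability at most $\exp(-nI_\pi(S;Y\mid X)+O(\log n))$. There are polynomially many such laws. With probability tending to one, every output word therefore has $I_\pi(S;Y\mid X)\le R+3\varepsilon$.

By compactness and continuity of mutual information, the loss of $\mathcal C$ is at least $D^*(R+3\varepsilon)-\varepsilon$ with probability tending to one. Markov's inequality gives the same conclusion conditionally on all but a vanishing fraction of placements. Finally, $D^*$ is convex and hence continuous at $R>0$. Let $\varepsilon\to0$. □

### A.5 Proof of Theorem 6

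Write $U=(U_1,\dots,U_F)$. The rate in (8) equals
$$\sum_iH(U_i)-H(U\mid S)=\mathrm{KL}\Big(P_{U|S}\,\Big\|\,\bigotimes_iP_{U_i}\,\Big|\,P_S\Big). \tag{16}$$

**Achievability.** Under each seed, feature $i$ of each copy uses its tag to draw from $P_{U_i}$. Receivers apply the maps $\varphi_j$. Covering and (16) give the claimed pair.

**Converse.** The system is $\max(F,J)$-bounded, has $J$ types, and $L/J$ satisfies (1). Case (A) therefore applies for large $m$.

Let $(R,D)$ be achievable and fix $\varepsilon>0$. By (5), the local value at probability threshold $e^{-(R+2\varepsilon)m}$ has expectation at most $D+2\varepsilon$ for large $m$. Hence some state sequence, with empirical law $\widehat P=P_S+o(1)$, has local value at most $D+3\varepsilon$. By (15), some table has loss at most $D+4\varepsilon$ on this sequence with probability at least $e^{-(R+3\varepsilon)m}$. Its alphabet size $K$ does not depend on $m$.

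Condition the uniform symbols $\lceil K\omega_i\rceil$ on this event. Their law has divergence at most $(R+3\varepsilon)m$ from uniform. Let $\pi_t$ be its marginal on copy $t$. Define $P_{U|S=a}$ as the average of $\pi_t$ over copies in state $a$. By (12) and convexity,
$$\mathrm{KL}\big(P_{U|S}\,\|\,\mathrm{Unif}([K]^F)\mid\widehat P\big)\le R+3\varepsilon.$$
The table supplies maps $\varphi_j$ with expected loss at most $D+4\varepsilon$ under $\widehat P\,P_{U|S}$.

Each conditional divergence is at most $F\log K$. Replacing $\widehat P$ by $P_S$ thus changes both bounds by $o(1)$. The divergence becomes $F\log K-H(U\mid S)$, which is at least (16). Let $m\to\infty$ and then $\varepsilon\to0$. □

**The named formula.** Achievability is Shannon's covering argument with a fixed codebook. For the converse, let $U$ consist of a uniform copy index $t$, the message, and all tags. Independence of the copies gives $I(S_t;U)\le R+\varepsilon$. Replacing $U$ by the tuple of maps $\varphi_j(\cdot,U)$ puts it in a fixed finite set, so the minimum is attained.

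### A.6 Proof of Theorem 7

**Upper bound.** Take $U$ attaining $I=R_{\rm name}(D)$. The strong functional representation lemma (Li & El Gamal, 2018, Theorem 1) gives $W$ independent of $S$ such that $U$ is a function of $(S,W)$ and
$$H(U\mid W)\le I+O(\log(2+I)),$$
with an absolute constant. By Carathéodory's theorem in the plane, a mixture of three values of $W$ preserves this conditional entropy and the expected loss. For that mixture, $U'=(W,U)$ has entropy at most $I+O(\log(2+I))$ and allows loss at most $D$.

Encode $U'$ with a binary prefix code of length $\Lambda$, where $\mathbb E\Lambda\le H(U')/\log2+1$. Let $w$ attain (9). For each length $\ell$, choose binary matrices $G_{i,\ell}$ with $\ell$ columns and $\lceil w_i\ell\rceil+J$ rows, so that their stack over each window is injective. Such matrices exist: a random stack has at least $\ell+J$ rows and fails with probability at most $2^{-J}$, while $J2^{-J}<1$.

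Let $U_i$ consist of $\Lambda$ and the image of the codeword under $G_{i,\Lambda}$. Every receiver recovers $U'$. Since $H(\Lambda)\le1+\log(1+\mathbb E\Lambda)$,
$$\sum_iH(U_i)\le\tau\,\mathbb E\Lambda\log2+F\big(H(\Lambda)+(J+1)\log2\big)\le\tau I+C\log(2+I).$$
Theorem 6 and (16) prove (10).

**Matching tasks.** Let $S$ be uniform on $\mathcal Y=[q]$, and let all feature values be constant. The loss is one unless every receiver outputs $S$. Then $R_{\rm name}$ is the Hamming rate–distortion function $R_q$ of $S$, and $R_q(0)=\log q$.

Linear programming duality gives weights $c_j$ as in (12) with sum $\tau$. If the joint loss is at most $D$, each receiver errs with probability at most $D$. By (12), the rate (16) is at least
$$\sum_jc_j\,\mathrm{KL}\Big(P_{U_{A_j}|S}\,\Big\|\,\bigotimes_{i\in A_j}P_{U_i}\,\Big|\,P_S\Big)\ge\sum_jc_jI(S;U_{A_j})\ge\tau R_q(D).$$
Continuity of $R_q$ passes this bound to the closure.

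**Equality for all tasks.** If one feature lies in every window, attach $U$ to it and make the other $U_i$ constant. The rates then agree. Otherwise $\tau>1$, since a feasible $w$ of total weight one must be supported inside every window. The matching tasks then separate the rates. □

### A.7 Proof of Theorem 8

Put $\kappa=(\alpha/2)\log(1+\mathsf{snr})$. The Gaussian capacity bound gives $I(x;z)\le(\kappa+o(1))n$. The two values in (11) are $e^{-2\kappa}$ and $e^{-4\kappa}$.

**Quantization.** Let $q$ map a standard normal $y$ to its conditional mean in one of $M$ intervals. Let $\widetilde y$ be a fresh draw from the same interval, with the conditional normal law. Given $\delta>0$, choose $q$ with $\|y-\widetilde y\|_2\le\delta$. Any estimate $\widehat y$ with MSE $D$ satisfies
$$I(q(y);\widehat y)\ge I(\widetilde y;\widehat y)\ge-\log(\sqrt D+\delta), \tag{17}$$
by data processing and the Gaussian rate–distortion bound.

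**Invariant messages reveal little about coarse windows.** Suppose $f$ is invariant. Let $V_1,\dots,V_J$ be translates of an observation of $(x,\zeta)$ that use disjoint coordinates. Let $\mu$ be their common law. Suppose that, given $x$, the variable $V_j$ has density $p_j$ with respect to $\mu$.

The random functions $p_j$ are i.i.d. with mean one. All pairs $(V_j,z)$ have the same law, so $V_1$ given $z$ has density $\mathbb E[J^{-1}\sum_jp_j\mid z]$. Bounding divergence by $\chi^2$ and applying Jensen's inequality gives
$$I(V_1;z)\le\mathbb E\int\Big(J^{-1}\sum_jp_j-1\Big)^2d\mu\le\frac1J\,\mathbb E\int p_1^2\,d\mu. \tag{18}$$
Invariance also gives every receiver the same Bayes risk, which we call $D$.

**Invariant converse for $\sigma=0$ and $k=o(\log n)$.** Choose positive integers $\ell=o(\log n)$ with $k/\ell\to0$. Let $X$ be the source on an interval of length $\ell$, and $Y$ the source on its antipode. Write $X',Y'$ for their coordinatewise quantizations.

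There are $J=\lfloor n/(2\ell)\rfloor$ disjoint translates of $(X,Y)$. They are independent and have the same joint law with $z$. Together with (18), this gives
$$I(X,Y;z)\le\frac{I(x;z)}{J}\le2\ell(\kappa+o(1)),\qquad I(X',Y';z)\le\frac{M^{2\ell}}{J}=o(1).$$
The vectors $X,Y$ remain independent given $(X',Y')$. Hence
$$I(X,Y;z\mid X',Y')\ge I(X;z\mid X',Y')+I(Y;z\mid X',Y'),$$
which rearranges to
$$I(X,Y;z)\ge I(X,Y';z)+I(X',Y;z)-I(X',Y';z). \tag{19}$$

The estimates of the $\ell-2k$ interior receivers of the first interval are functions of $(X,z)$. The coordinates of $Y'$ are independent of each other and of $X$. Thus (17) gives
$$I(X,Y';z)\ge I(Y';X,z)\ge-(\ell-2k)\log(\sqrt D+\delta).$$
The same bound holds for $I(X',Y;z)$. Substitute in (19), divide by $2\ell$, and let $n\to\infty$ and then $\delta\to0$. All estimates are uniform in $f$, so $\liminf D_{\rm inv}\ge e^{-2\kappa}$.

**Invariant converse for $\sigma>0$.** Let $V_1$ contain one receiver's noisy window and its quantized target. There are $J=\lfloor n/(4k+2)\rfloor$ disjoint translates. A Gaussian integral gives
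$$\mathbb E\int p_1^2\,d\mu=M(1+\sigma^{-2})^{2k+1}=n^{o(1)}.$$
By (18), $I(V_1;z)\to0$. The target is independent of the window, so the left side of (17) tends to zero. Letting $\delta\to0$ gives $\liminf D_{\rm inv}\ge1$. The zero estimate attains risk one.

**Unrestricted converse for $k=o(n)$.** Let $D_v$ be the receiver risks and $D$ their mean. For a half-cycle $H$, the $n/2-2k$ interior receivers see only $H$ and have distinct targets outside it. Therefore
$$I(x;z)\ge I(x_{H^c};z\mid x_H)\ge\sum_{v\text{ interior}}\tfrac12\log(1/D_v).$$
Average over rotations of $H$ and use convexity. This gives $I(x;z)\ge(n/2-2k)\tfrac12\log(1/D)$. Hence $\liminf D_{\rm free}\ge e^{-4\kappa}$, and the same bound holds for $D_{\rm inv}$.

**Achievability for $\sigma=0$.** Split $x_v$ into the value $q(x_v)$ and its conditional quantile $\omega_v$ within that interval. These quantiles are uniform tags independent of the values. Use squared error against $q(x_{v+n/2})$ with a finite output alphabet. After rescaling, this is an instance of Section 3. Its root MSE differs from the true root MSE by at most $\delta$.

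Fix $0<R<\kappa$. By the channel coding theorem, $e^{Rn+o(n)}$ messages can be sent with codeword energy at most $P$ and vanishing maximal error. Outputs are bounded, so channel errors contribute $o(1)$. By the proof of Lemma 1, sending the index chosen by a pooled code gives an invariant $f$. Quantizing both ends of the Gaussian test channel shows that, at any fixed rate $R'>0$, the source $q(x_v)$ admits distortion arbitrarily close to $e^{-2R'}$ or smaller, once the alphabets are fine enough.

At depth zero, let each seed draw every receiver's output from the output marginal of such a test channel, using that receiver's tag. Covering gives a pooled code of rate $R$ with risk arbitrarily close to $e^{-2R}$. This code is available at every depth.

If $k\to\infty$, take a block quantizer of fixed length $\ell$, rate $2R$, and distortion close to $e^{-4R}$. Divide the two halves of the cycle into antipodal blocks of length $\ell$. The fewer than $2\ell$ remaining vertices contribute $o(1)$. For each pair of blocks, send the sum of their indices modulo the codebook size. A named receiver sees its whole block, computes that block's index, and subtracts it. This is a named code of rate $R$ with risk close to $e^{-4R}$.

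For $k\gg\log n$, Theorem 4 turns it into a pooled code with $o(1)$ extra rate. Letting $R\uparrow\kappa$ and refining the alphabets proves (11). □

### A.8 Gaussian channels in Theorem 3

Replace the finite message by $z=f+\eta\in\mathbb R^r$, where $r=O(n)$ and $\|f\|^2\le P$ for every input. The receivers apply a rule $g_z$ that depends measurably on $z$. Put $C=(r/2)\log(1+P/(r\nu))$. If $C\ge(R+2\varepsilon)n$, channel coding delivers the seed code of Theorem 3 with vanishing error.

Suppose instead that $C\le(R-2\varepsilon)n$. Compare the channel output with the reference law $\mathcal N(0,(\nu+P/r)I_r)$. The log likelihood ratio is
$$C-\frac{\|\eta\|^2}{2\nu}+\frac{\|f+\eta\|^2}{2(\nu+P/r)}.$$
For each $f$, it has mean at most $C$ and variance at most $r/2$.

Under the reference law, $g_z$ is independent of the tags, so its loss is below $D_{\rm loc}(R)$ with probability at most $e^{-Rn}$. Chebyshev's inequality and a change of measure now give
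$$\mathbb P\big[\text{loss}<D_{\rm loc}(R)\big]\le e^{-\varepsilon n}+\frac{r}{2\varepsilon^2n^2}.$$
Thus the characterization holds, with vanishing failure probabilities, when capacity replaces message length. □
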